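# Mann-Type Subgradient Extragradient Rules without a Rate of Asymptotic Nonexpansivity for Boundedly Compact or Invariant Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** In a real Hilbert space, we seek a common solution of a pseudomonotone variational inequality on a closed convex set $C$ and of the fixed-point problems of countably many nonexpansive operators and an asymptotically nonexpansive operator $S$. The convergence theorem of Cui et al. for this problem requires the constants $\theta_n$ of $S$ to decay faster than the viscosity parameters. Keeping their assumptions on the operators, we determine when such a rate condition can be removed. After adding a search for the exponent of $S$ to their rule, we prove strong convergence for arbitrary, unknown $\theta_n\to0$ whenever the selected solution lies in a prescribed $\sigma$-compact set. This covers every boundedly compact $C$. A second rule needs neither a rate nor compactness, provided that $S$ leaves the solution set of the other constraints invariant. Finally, for a given $C$ and a given family of nonincreasing rates, we show that a convergent deterministic method using point evaluations of $S$ exists if and only if $C$ is boundedly compact or one null sequence eventually dominates each rate in the family. In both cases the first rule is such a method.

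**Keywords:** subgradient extragradient rule; asymptotically nonexpansive operator; exponent-search process; countably many nonexpansive operators; strong convergence

**MSC:** 47J25; 47J20; 47H09; 47H10

## 1. Introduction

Let $H$ be a real Hilbert space, let $C\subset H$ be nonempty, closed and convex, and let $P_C$ be the metric projection onto $C$. Following Goebel and Kirk [2], we call $S:H\to H$ asymptotically nonexpansive if there are numbers $\theta_n\ge0$ with $\theta_n\to0$ and

$$\|S^nu-S^nv\|\le(1+\theta_n)\|u-v\|\quad\forall u,v\in H,\ n\ge1.\tag{1}$$

For $A:H\to H$, the variational inequality problem (VIP) asks for $u\in C$ with $\langle Au,v-u\rangle\ge0$ for all $v\in C$. We denote its solution set by $\mathrm{VI}(C,A)$.

The extragradient method [3] and its subgradient version [4] have been combined with fixed-point constraints by Thong and Hieu [5] and by Ceng and Shang [6], among others. Cui et al. [1] treated the set

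$$\Omega=D\cap\mathrm{Fix}(S),\qquad D=\mathrm{VI}(C,A)\cap\bigcap_{i\ge1}\mathrm{Fix}(S_i),$$

where the $S_i$ are nonexpansive. Their first rule uses the $W$-operators $W_n$ of this family, a contraction $g$ and a strongly monotone operator $F$.

**Algorithm 1** (see [1, Algorithm 4]). Choose $l,\nu\in(0,1)$, $\gamma>0$ and $x_0,x_1\in H$.

*Step 1.* Put $w_n=x_n+\epsilon_n(x_n-x_{n-1})$, $u_n=(1-\sigma_n)w_n+\sigma_nW_nw_n$ and $y_n=P_C(u_n-\varsigma_nAu_n)$. Here $\varsigma_n$ is the largest number in $\{\gamma,\gamma l,\gamma l^2,\dots\}$ for which $\varsigma_n\|Au_n-Ay_n\|\le\nu\|u_n-y_n\|$.

*Step 2.* Put $q_n=P_{C_n}(u_n-\varsigma_nAy_n)$, where $C_n=\{y:\langle u_n-\varsigma_nAu_n-y_n,y-y_n\rangle\le0\}$.

*Step 3.* Put $x_{n+1}=\alpha_ng(x_n)+\beta_nx_n+((1-\beta_n)I-\alpha_n\mu F)S^nq_n$.

Let $q^*$ solve the hierarchical fixed-point problem $q^*=P_\Omega(I-\mu F+g)q^*$. Theorem 1 of [1] asserts that $x_n\to q^*$ if and only if $S^nx_n-S^{n+1}x_n\to0$ and $\sup_n\|x_n-x_{n-1}\|<\infty$. Among its hypotheses is

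$$\theta_n/\alpha_n\to0.\tag{2}$$

Definition (1) provides no rate for $\theta_n$. Thus $\alpha_n$ can be chosen only after the Lipschitz constants of all high powers of $S$ have been estimated. Every fixed choice of $\alpha_n$ violates (2) for some $S$, even in $\mathbf R^3$ (Example 1).

Such conditions run through the subject. Schu [7] assumes $\sum\theta_n<\infty$. Lim and Xu [8] and Chidume, Li and Udomene [9] use versions of (2). The methods of [10,11] use Cesàro means, but their parameters are still tied to $\theta_n$. The hybrid method of Kim and Xu [12] uses $\theta_n$ to construct its half-spaces. Dehghan's method [13] projects onto convex hulls of whole sets of approximate fixed points, which finitely many evaluations of $S$ do not determine.

Under the operator assumptions of [1], we prove three results.

- Theorem 1 adds an exponent search to Algorithm 1 and weakens (2). It contains [1, Theorem 1]. With suitable finite test sets, it needs no rate when $C$ is boundedly compact, that is, when its closed bounded subsets are compact.
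- Theorem 2 gives a rule that needs no rate and no compactness when $S(D)\subset D$. This includes the classical problem of finding the nearest fixed point of one asymptotically nonexpansive operator on $H$. Even there, we know of no earlier strongly convergent method that uses finitely many evaluations per step and no information on $\theta_n$.
- Theorem 3 shows that, if $C$ is not boundedly compact, no deterministic method based on evaluations of $S$ works for all data. More precisely, a family of nonincreasing rates can then be handled only if it satisfies (2) for a single null sequence $\{\alpha_n\}$.

Section 2 collects the tools, Section 3 contains the rules and the proofs, and Section 4 gives examples.

## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence and put $\mathrm{dist}(x,\emptyset)=\infty$. An operator $A$ is pseudomonotone if $\langle Au,v-u\rangle\ge0$ implies $\langle Av,v-u\rangle\ge0$.

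**Lemma 1** ([2,14]; see also [1, Lemma 5]). *Let $S:H\to H$ be asymptotically nonexpansive and have a fixed point. Then $\mathrm{Fix}(S)$ is closed and convex. If $v_k\rightharpoonup z$ and $v_k-Sv_k\to0$, then $Sz=z$.*

Fix numbers $\xi_i>0$ with $\sup_i\xi_i<1$. For nonexpansive $S_i:H\to H$, define

$$U_{n,n+1}=I,\qquad U_{n,i}=\xi_iS_iU_{n,i+1}+(1-\xi_i)I\quad(1\le i\le n),\qquad W_n=U_{n,1}.$$

**Lemma 2** ([15]; see [1, Propositions 1 and 2]). *Suppose that $\bigcap_i\mathrm{Fix}(S_i)\ne\emptyset$. The $W_n$ are nonexpansive and converge uniformly on bounded sets to a nonexpansive $W$ with $\mathrm{Fix}(W)=\bigcap_i\mathrm{Fix}(S_i)$.*

The argument for the next lemma comes from [16] and [1, Lemma 10].

**Lemma 3.** *Let $A$ be pseudomonotone and Lipschitz on $H$, and suppose that*

$$v_k\in C,\quad v_k\rightharpoonup v\quad\Longrightarrow\quad\|Av\|\le\liminf_k\|Av_k\|.\tag{3}$$

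*Then $\mathrm{VI}(C,A)$ is closed and convex. If $u_k\rightharpoonup z$, $y_k=P_C(u_k-\lambda_kAu_k)$, $\inf_k\lambda_k>0$ and $u_k-y_k\to0$, then $z\in\mathrm{VI}(C,A)$.*

**Proof.** By Minty's lemma [1, Lemma 3],

$$\mathrm{VI}(C,A)=\{z\in C:\langle Av,v-z\rangle\ge0\ \ \forall v\in C\},$$

which is closed and convex. In the second assertion $y_k\rightharpoonup z\in C$. We may assume $Az\ne0$, so that $\liminf\|Ay_k\|>0$.

Fix $v\in C$. The projection inequality and Lipschitz continuity give $\langle Ay_k,v-y_k\rangle\ge-t_k$ with $0\le t_k\to0$. The points $v_k=v+t_kAy_k/\|Ay_k\|^2$ converge to $v$ and satisfy $\langle Ay_k,v_k-y_k\rangle\ge0$. Hence $\langle Av_k,v_k-y_k\rangle\ge0$, and in the limit $\langle Av,v-z\rangle\ge0$. □

Write $E_N=\frac1N\sum_{m=0}^{N-1}S^m$. The following is a standard fact of nonlinear ergodic theory; compare [10].

**Lemma 4.** *Let $S$ be as in Lemma 1. If $\{v_k\}$ is bounded, $N_k\to\infty$ and $E_{N_k}v_k\rightharpoonup z$, then $Sz=z$.*

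**Proof.** The points $S^mv_k$ form a bounded set. Put

$$\psi(w)=\limsup_k\frac1{N_k}\sum_{m<N_k}\|S^mv_k-w\|^2.$$

Expanding the square gives $\psi(w)=\psi(z)+\|w-z\|^2$. A fixed shift of $m$ does not change the upper limit, so $\psi(S^jz)\le(1+\theta_j)^2\psi(z)$. Thus $S^jz\to z$, and $Sz=z$ by continuity. □

Let $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$. A *window* is a possibly empty interval $J$ of positive integers with $\sum_{n\in J}\alpha_n\le1$. Summation over windows is a device from stochastic approximation [17].

**Lemma 5.** *Let $\{a_n\}$ be bounded and nonnegative, let $c>0$, and suppose that $a_{n+1}\le(1-c\alpha_n)a_n+\rho_n$ for large $n$. Let $\pi_N$ be the supremum of $\sum_{n\in J}\rho_n$ over windows $J\subset[N,\infty)$. If $\pi_N\to0$, then $a_n\to0$.*

**Proof.** For large $m$, let $n<m$ be the largest index with $\sum_{k=n}^{m-1}\alpha_k\ge\frac12$. Then $n\to\infty$ as $m\to\infty$, and $[n,m-1]$ is eventually a window. For $n\le k<m$ we have $a_m\le a_k+\pi_n$. Therefore

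$$a_m\le a_n-c\sum_{k=n}^{m-1}\alpha_ka_k+\pi_n\le a_n-\tfrac c2a_m+(1+c)\pi_n.$$

It follows that $(1+\frac c2)\limsup a_n\le\limsup a_n$. □

**Lemma 6** (Kirszbraun–Valentine [18]). *Let $Z$ be a Hilbert space and let $G\subset Z$ be nonempty, closed and convex. A Lipschitz map from a subset of $Z$ into $G$ extends to a map $Z\to G$ with the same Lipschitz constant.*

This is the usual extension theorem, followed by the projection $P_G$.

## 3. Criteria of Strong Convergence

We make the same assumptions on the operators as [1].

- Each $S_i:H\to H$ is nonexpansive, $S$ satisfies (1) with $\theta_n\to0$, and $\Omega\neq\emptyset$.
- $A$ is pseudomonotone and $L$-Lipschitz on $H$ and satisfies (3).
- $g$ is $\delta$-Lipschitz, $F$ is $\eta$-strongly monotone and $\kappa$-Lipschitz, $0<\mu<2\eta/\kappa^2$, and $\delta<\zeta:=1-\sqrt{1-\mu(2\eta-\mu\kappa^2)}$.

Put $\Lambda=1+\sup_n\theta_n$, $B=\mu F-g$ and $\omega=\zeta-\delta\in(0,1]$. Expanding the square shows that $I-\mu F$ is $(1-\zeta)$-Lipschitz. Hence $I-B$ is $(1-\omega)$-Lipschitz, and $B$ is $\omega$-strongly monotone and $2$-Lipschitz.

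The set $\Omega$ is closed and convex, so $P_\Omega(I-B)$ has a unique fixed point $q^*$. With $b=-Bq^*$, we have

$$\langle b,p-q^*\rangle\le0\quad\forall p\in\Omega.\tag{4}$$

The parameters $\epsilon_n,\sigma_n\in[0,1]$ and $\alpha_n,\beta_n\in(0,1)$ satisfy $\alpha_n+\beta_n<1$ and:

(i) $\alpha_n\to0$ and $\sum\alpha_n=\infty$;

(ii) $\epsilon_n^2/\alpha_n\to0$;

(iii) $0<\liminf\sigma_n\le\limsup\sigma_n<1$;

(iv) $0<\liminf\beta_n\le\limsup\beta_n<1$.

None of these conditions involves $\theta_n$. We also use the following estimates, which concern only Steps 1 and 2.

**Lemma 7** ([1, Lemmas 8 and 9], taken with $S=I$). *We have $\min\{\gamma,\nu l/L\}\le\varsigma_n\le\gamma$ and, for every $p\in D$,*

$$\|q_n-p\|^2\le\|w_n-p\|^2-(1-\nu)\big(\|u_n-y_n\|^2+\|y_n-q_n\|^2\big)-\sigma_n(1-\sigma_n)\|w_n-W_nw_n\|^2.$$

Our first rule tests a power of $S$ before using it.

**Algorithm 2** (rule with an exponent-search process). Choose finite, possibly empty, test sets $Y_n\subset H$. Initialize and perform Steps 1 and 2 as in Algorithm 1.

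*Step 3.* Call an exponent $m$ acceptable if

$$\|S^mq_n-S^mv\|\le\|q_n-v\|+\alpha_n^2\quad\forall v\in Y_n.\tag{5}$$

If $n$ is acceptable, put $m_n=n$. Otherwise, find the least $m>n$ such that $m$ and $m+1$ are both acceptable, and choose $m_n\in\{m,m+1\}$ to maximize $\|S^{m_n}q_n-q_n\|$, taking $m$ in a tie.

*Step 4.* Put $s_n=S^{m_n}q_n$ and $x_{n+1}=\alpha_ng(x_n)+\beta_nx_n+((1-\beta_n)I-\alpha_n\mu F)s_n$.

The search terminates because $Y_n$ is finite and $\theta_m\to0$. If all $Y_n$ are empty, this is Algorithm 1.

**Theorem 1.** *Under the assumptions above and (i)–(iv), let $\{x_n\}$ be generated by Algorithm 2. If*

$$\min\{\theta_{m_n},\ \mathrm{dist}(q^*,Y_n)\}/\alpha_n\to0,\tag{6}$$

*then $x_n\to q^*$.*

**Proof.** Put $d_n=\|x_n-q^*\|$, $i_n=\epsilon_n\|x_n-x_{n-1}\|$, $r_n=d_n+i_n$ and

$$\Delta_n=\|w_n-W_nw_n\|^2+\|u_n-y_n\|^2+\|y_n-q_n\|^2+\|x_n-s_n\|^2+\|x_{n+1}-x_n\|^2.$$

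Throughout, $n$ is large. The positive constants $M$ and $c$ do not depend on $n$ and may change from line to line.

**Claim 1.** There are numbers $0\le\lambda_n\to0$ such that

$$\|s_n-q^*\|\le\|q_n-q^*\|+\lambda_n\alpha_n(1+r_n),\tag{7}$$

$$\|x_{n+1}-q^*-\alpha_nb\|\le(1-\tfrac\omega2\alpha_n)r_n+\lambda_n\alpha_n.\tag{8}$$

Lemma 7 gives $\|q_n-q^*\|\le r_n$, so (1) yields $\|s_n-q^*\|\le\|q_n-q^*\|+\theta_{m_n}r_n$. For $v\in Y_n$, the test (5) yields

$$\|s_n-q^*\|\le\|s_n-S^{m_n}v\|+\Lambda\|v-q^*\|\le\|q_n-q^*\|+\alpha_n^2+(1+\Lambda)\|v-q^*\|.$$

Taking the better estimate and using (6), we obtain (7). Next,

$$\begin{aligned}x_{n+1}-q^*-\alpha_nb={}&\alpha_n(g(x_n)-g(q^*))+\beta_n(x_n-q^*)+(1-\alpha_n-\beta_n)(s_n-q^*)\\&+\alpha_n\big[(I-\mu F)s_n-(I-\mu F)q^*\big].\end{aligned}$$

Its norm is at most $(\alpha_n\delta+\beta_n)r_n+(1-\beta_n-\alpha_n\zeta)\|s_n-q^*\|$. Once $\lambda_n\le\omega/2$, (7) gives (8).

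**Claim 2.** The sequence $\{x_n\}$ is bounded, and

$$\sum_{n\in J}(\Delta_{n-1}+\Delta_n+\Delta_{n+1})\le M\tag{9}$$

for all windows $J$ that start sufficiently late.

By (8) and convexity of the square,

$$d_{n+1}^2\le(1-\tfrac\omega2\alpha_n)r_n^2+M\alpha_n.\tag{10}$$

For $\bar x_n=\beta_nx_n+(1-\beta_n)s_n$, we have $\|x_{n+1}-\bar x_n\|\le M\alpha_n(1+r_n)$ and

$$\|\bar x_n-q^*\|^2=\beta_nd_n^2+(1-\beta_n)\|s_n-q^*\|^2-\beta_n(1-\beta_n)\|x_n-s_n\|^2.$$

Also $\|x_{n+1}-x_n\|^2\le2\|x_n-s_n\|^2+M\alpha_n(1+r_n^2)$. Combining these facts with (7), Lemma 7, (iii) and (iv), we get

$$d_{n+1}^2+c\Delta_n\le r_n^2+M\alpha_n(1+r_n^2).\tag{11}$$

A convex combination of (10) and (11), with a small fixed weight on (11), gives

$$d_{n+1}^2+c\Delta_n\le(1-\tfrac\omega4\alpha_n)r_n^2+M\alpha_n.$$

For $0<a<\frac12$, one has $(1-2a)(d+i)^2\le(1-a)d^2+i^2/a$. Taking $a=\omega\alpha_n/8$ yields

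$$d_{n+1}^2+c\Delta_n\le(1-\tfrac\omega8\alpha_n)d_n^2+\frac{8\epsilon_n^2}{\omega\alpha_n}\Delta_{n-1}+M\alpha_n.$$

Fix this $c$ and put $\Phi_n=d_n^2+\frac c2\Delta_{n-1}$. By (ii), the coefficient of $\Delta_{n-1}$ in the last display is eventually at most $c/4$. Hence

$$\Phi_{n+1}+\tfrac c2\Delta_n\le(1-\tfrac\omega8\alpha_n)\Phi_n+M\alpha_n.$$

Thus $\{\Phi_n\}$ is bounded. Summing over $J$, enlarged by one index at each end, proves (9). In particular, all sequences in the algorithm are bounded and $i_n\to0$.

**Claim 3.** For every $\varepsilon>0$ there is $K$ such that

$$\langle b,x_{n+1}-q^*\rangle\le\varepsilon+K(\Delta_n+\Delta_{n+1})\quad\forall n\ge K.\tag{12}$$

Otherwise there is a subsequence along which $\Delta_n+\Delta_{n+1}\to0$ and $x_{n+1}\rightharpoonup z$, with $\langle b,z-q^*\rangle\ge\varepsilon$. Along it, the mutual distances of $x_k,w_k,u_k,y_k,q_k,s_k$, for $k\in\{n,n+1\}$, tend to zero. Lemmas 1–3 give $z\in D$.

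If Step 3 accepts its first exponent at both $n$ and $n+1$, put $m=n$. Otherwise, let $m,m+1$ be the pair found at an index $k\in\{n,n+1\}$. In that case $S^mq_k$ and $S^{m+1}q_k$ are both within $\|s_k-q_k\|$ of $q_k$. All powers of $S$ are $\Lambda$-Lipschitz, so in either case

$$\|x_n-S^mx_n\|+\|x_n-S^{m+1}x_n\|\to0$$

along the subsequence. As in [7],

$$\|x_n-Sx_n\|\le\|x_n-S^{m+1}x_n\|+\Lambda\|S^mx_n-x_n\|\to0.$$

By Lemma 1, $z\in\Omega$, which contradicts (4).

**Claim 4.** We have $d_n\to0$.

By (8) and the inequality $\|u+v\|^2\le\|u\|^2+2\langle v,u+v\rangle$,

$$d_{n+1}^2\le(1-\tfrac\omega2\alpha_n)d_n^2+\rho_n,\qquad\rho_n=2\alpha_n\langle b,x_{n+1}-q^*\rangle+M(i_n+\lambda_n\alpha_n).$$

Let $J\subset[N,\infty)$ be a window, with $N$ large. By (9), (12) and the Cauchy–Schwarz inequality,

$$\sum_{n\in J}\rho_n\le2\varepsilon+MK\sup_{n\ge N}\alpha_n+M\sup_{n\ge N}\frac{\epsilon_n}{\sqrt{\alpha_n}}+M\sup_{n\ge N}\lambda_n.$$

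Letting $N\to\infty$ and then $\varepsilon\to0$, we see that Lemma 5 applies. □

**Corollary 1.** *Let $K_1\subset K_2\subset\cdots$ be compact, and let $Y_n$ be a finite $\alpha_n^2$-net of $K_n$. If $q^*\in\bigcup_nK_n$, then Algorithm 2 converges strongly to $q^*$ under (i)–(iv), however slowly $\theta_n\to0$. If $C$ is boundedly compact, the choice $K_n=\{x\in C:\|x\|\le n\}$ works for all data satisfying the standing assumptions.*

**Proof.** Eventually $\mathrm{dist}(q^*,Y_n)\le\alpha_n^2$, so (6) holds. □

Our second rule uses no test sets. It assumes instead that

$$\liminf_{N\to\infty}\mathrm{dist}(E_Nv,D)=0\quad\forall v\in D.\tag{13}$$

Since $D$ is convex, (13) holds if $S(D)\subset D$. This is the case when $D=H$, and also when $S$ commutes with $P_C(I-A)$ and with every $S_i$.

For $h\in H$, let $v_k(h)$ be the $k$-th iterate of Algorithm 1 with $S$ replaced by $I$ and with

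$$F=I,\quad\mu=1,\quad g\equiv h,\quad x_0=x_1=h,\quad\epsilon_k=0,\quad\sigma_k=\beta_k=\tfrac12,\quad\alpha_k=\tfrac1{k+2}.$$

Define the residual

$$R_n(z)=\|z-P_C(z-Az)\|+\max_{i\le n}\|z-S_iz\|.$$

Put $T_nh=E_{n+k}v_k(h)$, where $k\ge1$ is the least integer with $R_n(E_{n+k}v_k(h))\le1/n$.

**Lemma 8.** *Under (13), the operators $T_n$ are well defined and have the following properties.*

*(a) There are $\bar\theta_n\to0$ such that $\|T_nh-q^*\|\le(1+\bar\theta_n)\|h-q^*\|$ for all $h$.*

*(b) If $\{h_j\}$ is bounded, $n_j\to\infty$ and $T_{n_j}h_j\rightharpoonup z$, then $z\in\Omega$.*

**Proof.** Theorem 1 gives $v_k(h)\to P_Dh$. Each $E_N$ is $\Lambda$-Lipschitz, so (13) implies $\liminf_k\mathrm{dist}(E_{n+k}v_k(h),D)=0$. The function $R_n$ is Lipschitz and vanishes on $D$. Hence the search terminates.

Lemma 7 and induction give $\|v_k(h)-q^*\|\le\|h-q^*\|$. This proves (a) with $\bar\theta_n=\sup_{N\ge n}N^{-1}\sum_{m=1}^N\theta_m$.

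In (b), Lemma 4 gives $Sz=z$. The stopping test and Lemmas 1 and 3 give $z\in D$. □

We now run several sequences with constant viscosity parameters and select one by pairwise comparisons, in the spirit of Lepskii's method in statistics [19]. Put

$$\Psi(z,z')=\langle Bz+Bz',z-z'\rangle.$$

**Algorithm 3** (rule with a selection process). Choose $h_0\in H$. At iteration $n\ge1$, proceed as follows.

*Step 1.* Put $h_n^n=h_0$. For $1\le j\le n$, compute $z_n^j=T_nh_n^j$ and $h_{n+1}^j=z_n^j-\frac1jBz_n^j$.

*Step 2.* Let $\mathcal Z_n$ consist of $z_n^1$ and of all $z_n^j$ with $\|z_n^j-h_n^j\|\le1$.

*Step 3.* Choose $x_n\in\mathcal Z_n$ to minimize $\max_{z\in\mathcal Z_n}\Psi(x_n,z)$.

**Theorem 2.** *Under the standing assumptions on the operators and (13), Algorithm 3 converges strongly to $q^*$, however slowly $\theta_n\to0$.*

**Proof. Claim 1.** For each fixed $j$, the sequence $\{h_n^j\}_n$ is bounded and

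$$\limsup_n\|z_n^j-q^*\|\le\limsup_n\|h_n^j-q^*\|\le\sqrt{6/j}\,\|b\|/\omega.\tag{14}$$

Drop the superscript and put $a=1/j$. The operator $I-aB$ is $(1-a\omega)$-Lipschitz and sends $q^*$ to $q^*+ab$. By Lemma 8(a),

$$\|h_{n+1}-q^*\|\le(1-a\omega)(1+\bar\theta_n)\|h_n-q^*\|+a\|b\|.$$

Thus $\{h_n\}$ is bounded and $d:=\limsup\|h_n-q^*\|\le\|b\|/\omega$. Lemma 8(a) also gives the first inequality in (14), whence $\limsup\|Bz_n\|\le3\|b\|/\omega$. Furthermore,

$$\|h_{n+1}-q^*\|^2\le(1-a\omega)\|z_n-q^*\|^2+2a\langle b,z_n-q^*\rangle-2a^2\langle b,Bz_n\rangle.$$

By Lemma 8(b) and (4), $\limsup\langle b,z_n-q^*\rangle\le0$. Therefore $d^2\le(1-a\omega)d^2+6a^2\|b\|^2/\omega$, which proves (14).

**Claim 2.** The numbers

$$\lambda_n=\max_{z\in\mathcal Z_n}\big[2\langle b,z-q^*\rangle-\tfrac\omega3\|z-q^*\|^2\big]$$

satisfy $\limsup\lambda_n\le0$.

Suppose that $\lambda_n\ge\varepsilon>0$ along a subsequence. The maximizing points are then bounded. By Step 2 and the boundedness of $\{h_n^1\}$, they are images under $T_n$ of a bounded sequence. By Lemma 8(b), a weak cluster point $z$ of them lies in $\Omega$. It also satisfies $2\langle b,z-q^*\rangle\ge\varepsilon$, contrary to (4).

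**Claim 3.** We have $x_n\to q^*$.

Let $0<\varepsilon<\frac12$. By (14), there is $j$ such that $h_n^j$ and $z^\circ:=z_n^j$ are within $\varepsilon$ of $q^*$ for all large $n$. In particular, $z^\circ\in\mathcal Z_n$.

Let $z\in\mathcal Z_n$ and $r=\|z-q^*\|$. Strong monotonicity gives $\Psi(z,q^*)\ge\omega r^2-2\langle b,z-q^*\rangle$. Moreover,

$$\Psi(z,z^\circ)-\Psi(z,q^*)=\langle Bz^\circ-Bq^*,z-z^\circ\rangle+\langle Bz+Bq^*,q^*-z^\circ\rangle\ge-4\varepsilon r-2\varepsilon(\varepsilon+\|b\|).$$

Since $4\varepsilon r\le\frac\omega3r^2+12\varepsilon^2/\omega$, it follows that

$$\Psi(z,z^\circ)\ge\tfrac\omega3\|z-q^*\|^2-\lambda_n-M\varepsilon\quad\forall z\in\mathcal Z_n,$$

where $M$ depends only on $\omega$ and $\|b\|$. Using the antisymmetry of $\Psi$ and Step 3, we get

$$\tfrac\omega3\|x_n-q^*\|^2-\lambda_n-M\varepsilon\le\Psi(x_n,z^\circ)\le\max_{z\in\mathcal Z_n}\Psi(z^\circ,z)\le\lambda_n+M\varepsilon.$$

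Let $n\to\infty$ and then $\varepsilon\to0$. □

We next show that, without a condition such as (13), no deterministic method handles more feasible sets or more rates than Algorithm 2.

Let $\Theta$ be a nonempty family of positive nonincreasing null sequences. Call $\Theta$ *dominated* if there is a positive null sequence $\{\tau_n\}$ such that each $\theta\in\Theta$ satisfies $\theta_n\le\tau_n$ for all large $n$. Let $\mathcal P(C,\Theta)$ be the class of problems with feasible set $C$ that satisfy the standing assumptions, with (1) valid for some $\theta\in\Theta$.

A *deterministic method* may know $\Theta$ and all the data except $S$. It performs a sequence of actions, each determined by this knowledge and by the answers received so far. An action either asks for $Sx$ at an arbitrary point $x\in H$ or outputs the next term of a sequence. Memory and computation are unrestricted.

**Theorem 3.** *The following statements are equivalent.*

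*(a) Some deterministic method outputs, for every problem in $\mathcal P(C,\Theta)$, a sequence converging weakly to a point of $\Omega$.*

*(b) For one choice of parameters and test sets, Algorithm 2 converges strongly to $q^*$ for every problem in $\mathcal P(C,\Theta)$.*

*(c) The set $C$ is boundedly compact, or the family $\Theta$ is dominated.*

**Proof.** Clearly (b) implies (a). If $C$ is boundedly compact, (b) follows from Corollary 1. If $\Theta$ is dominated by $\{\tau_n\}$, apply Theorem 1 with

$$Y_n=\emptyset,\quad\epsilon_n=0,\quad\sigma_n=\beta_n=\tfrac12,\quad\alpha_n=\min\{\tfrac14,\sqrt{\tau_n}+\tfrac1n\}.$$

It remains to prove that (a) implies (c). Suppose that $C$ is not boundedly compact, and fix a method as in (a). We construct $S$ while answering the method's questions, following the resisting-oracle idea of Nemirovsky and Yudin [20].

**Claim 1.** After a translation, there are an orthogonal decomposition $H=\mathbf R^3\times Z$, a number $\rho\in(0,1]$, a closed convex set $K\subset Z$ containing $0$, and vectors $e_i\in K$ such that

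$$[-\rho,\rho]^3\times K\subset C,\qquad\|e_i\|=\rho,\qquad e_i\rightharpoonup0.$$

The set $C$ is infinite-dimensional. After a translation it therefore contains a ball $U$, centred at $0$, of a three-dimensional subspace $V$. Put $Z=V^\perp$, and take a bounded sequence $v_i\in C$ with no convergent subsequence. For a small fixed $\lambda>0$,

$$\lambda P_Zv_i=\lambda v_i+(1-\lambda)\Big(-\frac{\lambda}{1-\lambda}P_Vv_i\Big)\in C\cap Z.$$

These points have no convergent subsequence either. So $K=\frac12(C\cap Z)$ contains a weakly convergent sequence that stays away from its weak limit, and $\frac12U+K\subset C$. Translate this limit to $0$, and shrink the terms to a common small norm $\rho$. This proves the claim.

Write points of $H$ as $(t,y,s)\in\mathbf R\times\mathbf R^2\times Z$. For $k\ge0$, put $\ell_k=10^{-k-1}\rho$ and $a_k=2^{-k-2}\ell_k$. Let $Q\subset[-\rho,\rho]^3$ be the closed convex hull of the points

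$$(\rho,a_k,a_k^2),\qquad(-\rho,-a_k,a_k^2)\qquad(k\ge0).$$

We fix the data $A=0$, $F=I$, $\mu=1$, $g=0$ and $S_i=P_{Q\times Z}$ for all $i$.

**Claim 2.** We have $(\rho,0,0)\in Q$. If $a=\pm a_k$, then $(t,a,a^2)\in Q$ exactly when $t=\rho\,\mathrm{sgn}\,a$.

The first assertion holds because $Q$ is closed. For the second, consider the affine function $\psi(y)=y^{(2)}-2ay^{(1)}+a^2$. It vanishes at $(a,a^2)$. At every other generating point it has the form $(a'-a)^2$, which is bounded below by some $c>0$. Thus $|t-\rho\,\mathrm{sgn}\,a|\le2\rho\psi(y)/c$ holds at all generating points, and hence on $Q$.

*Positions.* A position consists of a finite set $X\subset Z$, a centre $p\in Z\setminus X$ and a map $f:X\to G$, where $G$ is the convex hull of all centres used so far. We require that $f$, extended by $p\mapsto p$, strictly decreases all distances between distinct points of $X\cup\{p\}$. We start with $X=\emptyset$ and $p=0$. Two operations lead from positions to positions.

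- *Insertion.* By finiteness and Lemma 6, $f$ extends to a contraction $h:Z\to G$ fixing $p$. We may add to $X$ finitely many points different from $p$, with the values given by $h$.
- *A move of prescribed length $r>0$.* Replace $p$ by $p'=p+(r/\rho)e_i$, with $i$ large. For $x\in X$, the expression $\|x-p\|^2-\|f(x)-p\|^2$ is a continuous affine function of $p$. It therefore remains positive for large $i$. Also $\|x-p'\|^2\to\|x-p\|^2+r^2$, so we can and do require $\mathrm{dist}(p',X)>r$.

*Answering the method.* Fix integers $0\le k_0<k_1<\cdots$, and put $c_j=((-1)^ja_{k_j},a_{k_j}^2)\in\mathbf R^2$. Since $k_j\ge j$,

$$\|c_{j+1}-c_j\|/\ell_j\le4a_{k_j}/\ell_j\le2^{-k_j}.\tag{15}$$

We answer in phases $j=0,1,\dots$. When phase $j$ begins, functions $\chi_i:Z\to[0,1]$ have been defined for $i<j$.

Suppose that the $m$-th question of phase $j$ is $(t,y,s)$. If $s$ is the current centre, make a move of length $2^{-m}\ell_j$. Then insert $s$ if it is not yet in $X$, and answer

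$$\Big(t,\ c_0+\sum_{i<j}(c_{i+1}-c_i)\chi_i(s),\ f(s)\Big).$$

The phase ends when the method outputs a point whose first coordinate satisfies $(-1)^jt>\rho/2$. We then do two things.

First, make a move of length $6\ell_j$, call the new centre $p_j$, and put

$$\chi_j(s)=\min\big\{1,\max\{0,\ 6-\|s-p_j\|/\ell_j\}\big\}.$$

This function is $\ell_j^{-1}$-Lipschitz. It vanishes at the $Z$-component of every question asked so far.

Second, take a finite $\ell_j$-net $P_j$ of the compact set $G$ and a contraction $h$ as in the insertion operation. Insert all points $h^m(x)$, with $x\in P_j$ and $m\ge0$, whose distance from $p_j$ exceeds $\ell_j$. There are finitely many, since $h^m(x)\to p_j$. Choose $N_j\ge1$ such that

$$\|h^{N_j-1}(x)-p_j\|\le\ell_j\quad\forall x\in P_j.$$

We make all choices by fixed rules that depend only on the history. In particular, whether phase $j$ ends, and the value of $N_j$, depend only on $(k_0,\dots,k_j)$.

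*The limiting operator.* The total length of all moves is at most $7\sum_j\ell_j<\rho$. Every centre is therefore a convex combination of $0$ and the $e_i$, and the centres converge to a point $p_\infty\in K$. The moves made after $p_j$ is chosen have total length at most $7\sum_{i>j}\ell_i<\ell_j$.

On the union of the sets $X$, the map $f$ is nonexpansive and satisfies $\|f(x)-p_\infty\|\le\|x-p_\infty\|$. By Lemma 6, it extends to a nonexpansive map on $Z$ that fixes $p_\infty$ and takes values in the closed convex hull of all centres. Define

$$\phi=c_0+\sum_j(c_{j+1}-c_j)\chi_j,\qquad S(t,y,s)=(t,\phi(s),f(s)),$$

where the sum runs over the completed phases. The series converges uniformly. Since each $\chi_j$ vanishes at all earlier questions, $S$ agrees with every answer given.

**Claim 3.** If phase $j$ is completed, then $\chi_j\circ f^m\equiv1$ for all $m\ge N_j$.

For $x\in P_j$, the $f$-orbit of $x$ agrees with its $h$-orbit until it first comes within $\ell_j$ of $p_j$. From then on it stays within $2\ell_j$ of the fixed point $p_\infty$.

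Now let $s\in Z$. All later centres lie within $\ell_j$ of $p_j$, so $f(s)$ lies within $\ell_j$ of the set $G$ used to choose $P_j$. Hence $\|f(s)-x\|\le2\ell_j$ for some $x\in P_j$. For $m\ge N_j$,

$$\|f^m(s)-p_j\|\le\|f(s)-x\|+\|f^{m-1}(x)-p_\infty\|+\|p_\infty-p_j\|\le5\ell_j.$$

This proves the claim.

We have $S^n(t,y,s)=(t,\phi(f^{n-1}(s)),f^n(s))$. Claim 3 and (15) therefore bound the Lipschitz constant of $S^n$:

$$\mathrm{Lip}(S^n)\le1+\sum_{j\text{ completed},\ N_j\ge n}2^{-k_j}.\tag{16}$$

**Claim 4.** For this $S$, the set $\Omega$ is nonempty, and the method does not converge weakly to a point of $\Omega$.

By Claim 3, every $\chi_j$ that has been defined equals $1$ on $\mathrm{Fix}(f)$.

If all phases end, then $\phi(p_\infty)=\lim c_j=0$, so $(\rho,0,p_\infty)\in\Omega$. The first coordinates of the outputs are infinitely often above $\rho/2$ and infinitely often below $-\rho/2$. The outputs do not converge weakly.

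If phase $j$ never ends, then $\phi=c_j$ on $\mathrm{Fix}(f)$. By Claim 2, $((-1)^j\rho,c_j,p_\infty)\in\Omega$, and every point of $\Omega$ satisfies $(-1)^jt=\rho$. Every output in that phase satisfies $(-1)^jt\le\rho/2$. The method fails in this case too.

**Claim 5.** The family $\Theta$ is dominated.

For each $k$, there are only finitely many sequences $0\le k_0<\dots<k_j=k$. Choose a strictly increasing sequence of positive integers $N(k)$ such that $N(k)\ge N_j$ for each of these sequences for which phase $j$ is completed. Put

$$\tau_n=2^{1-k}\quad\text{for }N(k)\le n<N(k+1),$$

and $\tau_n=2$ for $n<N(0)$. Then $\tau_n\to0$.

Suppose that some $\theta\in\Theta$ satisfies $\theta_n>\tau_n$ infinitely often. By monotonicity, $\theta_{N(k)}>2^{1-k}$ for infinitely many $k$. Run the construction with these integers as $k_0<k_1<\cdots$.

If the sum in (16) is nonempty and $j$ is its least index, then $n\le N_j\le N(k_j)$. The sum is thus at most

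$$2^{1-k_j}<\theta_{N(k_j)}\le\theta_n.$$

So $S$ satisfies (1) with this $\theta$, and the problem belongs to $\mathcal P(C,\Theta)$. Claim 4 contradicts (a). Hence $\{\tau_n\}$ dominates $\Theta$. □

The family of all positive nonincreasing null sequences is not dominated, and every asymptotically nonexpansive operator satisfies (1) with one of its members. This gives the following consequence.

**Corollary 2.** *For a given $C$, a deterministic method that converges to a point of $\Omega$ for all data satisfying the standing assumptions exists if and only if $C$ is boundedly compact. This holds for weak and for strong convergence.*

Our results compare with earlier work as follows.

(i) With $Y_n=\emptyset$, Theorem 1 contains [1, Theorem 1]. It shows that the two conditions imposed there on the iterates hold automatically, and it enlarges the inertial range from $\epsilon_n=O(\alpha_n)$ to $\epsilon_n=o(\sqrt{\alpha_n})$.

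(ii) In the settings of Corollary 1 and Theorem 2, no condition on $\theta_n$ is needed beyond $\theta_n\to0$, and the rules do not use these numbers. Each of [1,7–12] either restricts the rate or uses the constants.

(iii) Theorem 3 concerns all deterministic methods based on evaluations of $S$. When $C$ is not boundedly compact, no other choice of inertia, step sizes or cutting half-spaces removes the need for a rate in the general problem.

## 4. Implementability and Applicability of Rules

**Example 1.** Let $\{\alpha_n\}$ be any sequence satisfying (i). We give a problem in $\mathbf R^3$ for which (2) fails for every admissible choice of $\theta_n$.

Choose positive integers $n_1<n_2<\cdots$ with $\alpha_n\le16^{-k}/k$ for $n\ge n_k$. Define $\psi$ on $[0,1]$ by $\psi(0)=0$, by

$$\psi=4^{-k}/n_{k+1}\quad\text{on }[2\cdot4^{-k},4\cdot4^{-k}]\quad(k\ge1),$$

and by linear interpolation between these intervals. Then $\psi$ is nondecreasing, $1$-Lipschitz and positive on $(0,1]$. With $\hat s=P_{[0,1]}s$, put

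$$f(s)=\hat s-\psi(\hat s),\qquad S(t,s,y)=(t,f(s),\hat s^2/2).$$

The map $f$ is nondecreasing and nonexpansive, and $f^n(1)\to0$. Therefore $\mathrm{Lip}(S^n)^2\le1+(f^{n-1}(1))^2$. So $S$ is asymptotically nonexpansive, with $\mathrm{Fix}(S)=\mathbf R\times\{(0,0)\}$.

For $n_k\le n\le n_{k+1}$, the maps $f^{n-1}$ and $f^n$ are translations on $[3\cdot4^{-k},4\cdot4^{-k}]$, with values at least $2\cdot4^{-k}$. Hence $\mathrm{Lip}(S^n)^2\ge1+4\cdot16^{-k}$. Every sequence satisfying (1) has $\theta_n\ge16^{-k}$ on this range, and so $\theta_n/\alpha_n\to\infty$.

Now take

$$C=[-1,1]^3,\qquad A(t,s,y)=\max\{0,t+s+y\}\,(1,1,1).$$

Let $S_i$ be the projection onto $\{t\ge-\frac12-\frac1i\}$, and put $F=I$, $\mu=1$ and $g\equiv(1,1,1)$. Then $\Omega=[-\frac12,0]\times\{(0,0)\}$ and $q^*=0$. By Corollary 1, Algorithm 2 converges to $0$ with the given $\alpha_n$, provided that (ii)–(iv) hold and $Y_n$ is an $\alpha_n^2$-net of $C$.

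**Example 2.** In $H=\ell^2$, the sets $K_n=\{x:\sum_ii^{1/n}x_i^2\le n\}$ are compact and increasing. With this single choice, Corollary 1 applies to every $C$ and every rate, provided that $\sum_ii^r(q_i^*)^2<\infty$ for some $r>0$. The exponent $r$ need not be known.

**Example 3.** Let $S$ be any asymptotically nonexpansive operator on $H$ with a fixed point, and let $u\in H$. Take $C=H$, $A=0$, $S_i=F=I$, $\mu=1$ and $g\equiv u$. The inner search stops at $k=1$, and Algorithm 3 becomes

$$z_n^j=\frac1{n+1}\sum_{m=0}^nS^mh_n^j,\qquad h_{n+1}^j=\frac1ju+\Big(1-\frac1j\Big)z_n^j\qquad(1\le j\le n).$$

Here $\Psi(z,z')=\|z-u\|^2-\|z'-u\|^2$, so $x_n$ is a point of $\mathcal Z_n$ nearest to $u$. Theorem 2 gives $x_n\to P_{\mathrm{Fix}(S)}u$. Iteration $n$ uses $n^2$ evaluations of $S$, whatever the dimension and the rate.

## 5. Conclusions

Under the operator assumptions of [1], the rate condition $\theta_n/\alpha_n\to0$ can be removed by a modified rule in two situations: when $q^*$ lies in a prescribed $\sigma$-compact set, and when $S$ leaves $D$ invariant. If only the feasible set and a family of nonincreasing rates are prescribed, the rule with an exponent search succeeds whenever any deterministic method based on evaluations of $S$ does.

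These results concern convergence and give no speed of convergence. The nets in Corollary 1 can have size exponential in the dimension. We have not determined whether a cheaper test suffices in finite dimensions, or whether Theorem 3 extends to randomized methods.
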